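\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\LL}{LL}

\title{No Linear Change of Coordinates Restores\\
Gaussian-Width Control of Small-Ball Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
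Zhao and Fu, Xu, Zhang, and Tao showed that a small-ball condition does not
give restricted-eigenvalue bounds at the Gaussian-width sample size. The
widths of their sets depend strongly on the coordinates. We study the
affine width $w_*(A)$, the supremum of the Gaussian widths of all normalized
invertible linear images of $A\subset\Sph^{p-1}$. For each $\beta\in(0,1)$ and
all large $n$, we construct a finite set $A$ in dimension $p\le12n$ and a
centered row distribution with
\[
 \inf_{v\ne0}\Pp\bigl(\abs{\ip Zv}\ge\norm v\bigr)\ge\beta
 \quad\text{and}\quad w_*(A)^2\le C_\beta\log n,
\]
for which $n$ independent rows annihilate a point of $A$ with probability at
least $1-n^{-2}$. On the same set, centered Gaussian designs of every
nonsingular covariance need only $O_\beta(\log n)$ rows. The worst-case sample
size at affine width $w$ is therefore shown to be $\exp(\Theta_\beta(w^2))$.
We also prove that such examples require marginals of enormous range. If each
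marginal in a direction of $A$ has magnitude in $[1,R]$ with probability at
least $\beta$, then $O_\beta(w_*(A)^2\log(e+\log R))$ rows suffice. In
particular, isotropic designs with fixed small-ball constants need only
$O(w_*(A)^2)$ rows. A second family, with the small-ball condition imposed
only on $A$, attains the iterated logarithm up to a constant factor.
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$ have independent rows distributed as $Z$, and let
$A\subset\Sph^{p-1}$. Banerjee, Chen, and Sivakumar~\cite{BCS} asked whether
the small-ball condition
\begin{equation}\label{eq:sb}
 \Pp\bigl(\abs{\ip Zv}\ge\alpha\norm v\bigr)\ge\beta
 \qquad\text{for all }v\in\R^p
\end{equation}
makes $\inf_{u\in A}\norm{Xu}^2$ at least a constant multiple of $n$ once $n$
exceeds a multiple of the squared Gaussian width of $A$.

Zhao~\cite{Zhao} gave a counterexample on a convex cone of bounded width in
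dimension $4^n+1$. Fu, Xu, Zhang, and Tao~\cite{FXZT} obtained bounded-width
counterexamples with $n=p/2$ when the small-ball condition is imposed on $A$,
and with $n$ of order $\sqrt{p/\log p}$ for isotropic rows satisfying
\eqref{eq:sb}. They also observed that the spiky matrices of Lecu\'e and
Mendelson~\cite{LM} give an earlier negative instance.

Our starting point is Zhao's remark that his width estimate does not survive
whitening. Replacing $Z$ by $T^{-\top}Z$ and $u$ by $Tu/\norm{Tu}$ does not
affect whether $\ker X$ meets the restricted set. After rescaling the rows,
it also preserves \eqref{eq:sb}. The Gaussian width has no such invariance.
This suggests replacing it by the \emph{affine width}
\begin{equation}\label{eq:affine}
 w_*(A):=\sup_{T\in GL_p(\R)}\ \E\sup_{u\in A}
 \frac{\abs{\ip g{Tu}}}{\norm{Tu}},\qquad g\sim N(0,I_p).
\end{equation}
The repaired conjecture, that order $w_*(A)^2$ rows suffice, is consistent
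with the examples of \cite{Zhao,FXZT}; see Section~\ref{sec:discussion}.

We show that it fails by an exponential factor, and that no larger failure is
possible. Our set has exponentially many points, yet every normalized linear
image of it clusters around polynomially many directions. The rows are small
perturbations of a block-diagonal frame. Each point of the set is a
combination of kernel vectors whose coefficients are widely separated powers,
and the exponents encode the rows that the point annihilates. A linear map can
balance two of these powers for only a few points at a time.

We then determine how much range a counterexample needs. If the marginals have
magnitude in $[\alpha,R\alpha]$ with fixed probability, the repaired
conjecture holds up to a factor of order $\log\log R$, and this order is
attained. For isotropic rows the factor is a constant, so in that case the
repair succeeds.

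\paragraph{Status and scope.}
The closest upper bounds use the VC dimension of the sets
$\{z:\abs{\ip zu}\ge\alpha\}$ \cite{KM,FXZT} or, under isotropy, the dimension
and enclosing radius of $A$ \cite{FXZT}. Our upper bound passes through
Natarajan's notion of shattering~\cite{Nat}. Its counting step combines the
arguments of Haussler and Long~\cite{HL} and of Alon, Hanneke, Holzman, and
Moran~\cite{AHHM}. Related multiclass arguments appear in \cite{KVK,HMPSW},
and we claim no novelty for that step. The connection between shattering and
Gaussian averages is classical; see~\cite{MV}. Our counterexample uses
Reed--Solomon codes~\cite{RS} and a quadratic Sidon set in the manner of
Erd\H os and Tur\'an~\cite{ET}. Letting nonzero values identify the hypothesis
that produced them is a known device in multiclass learning~\cite{DSBS}. Here
it must withstand all linear maps, including those that cause cancellation.
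Our sets are not sections of convex cones, and they cannot be.

Section~\ref{sec:question} states the results. Section~\ref{sec:construction}
gives the main example, and Section~\ref{sec:proofs} contains the proofs.

\section{The question and its coordinate-free interpretation}
\label{sec:question}

All sets $A$ are nonempty, $\norm\cdot$ is the Euclidean norm, and
$[k]=\{1,\dots,k\}$. The matrix $X$ always has $n$ independent copies of $Z$
as rows. Note that $w_*(A)\ge\sqrt{2/\pi}$. For $R\ge1$, put
\[
 \LL(R):=\log(e+\log R).
\]

\begin{definition}[Worst-case sample size at a given affine width]
For $\beta\in(0,1)$ and $w\ge1$, let $N_\beta(w)$ be the least $n_0$ such that
\[
 \Pp\Bigl(\inf_{u\in A}\norm{Xu}^2\ge\beta n/2\Bigr)\ge1/2
\]
for all $n\ge n_0$, all $p$, all $A\subset\Sph^{p-1}$ with $w_*(A)\le w$, and
all $Z$ satisfying \eqref{eq:sb} with $\alpha=1$.
\end{definition}

The repaired conjecture predicts $N_\beta(w)=O_\beta(w^2)$. The case $j=1$ of
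the next theorem refutes it, with any positive constant in place of $\beta/2$.
Larger values of $j$ trade width against range.

\begin{theorem}[Counterexample in all coordinates]\label{thm:main}
For every $\beta\in(0,1)$ there is $C=C(\beta)$ with the following property.
For all integers $n\ge C$ and $1\le j\le n/\log n$, there exist $p\le12n$, a
finite set $A\subset\Sph^{p-1}$, and a symmetric, finitely supported random
vector $Z\in\R^p$ such that:
\begin{enumerate}[(i)]
\item $Z$ satisfies \eqref{eq:sb} with $\alpha=1$, and $\norm Z\le R$ for some
$R$ with $\LL(R)\le Cn/j$;
\item $w_*(A)^2\le Cj\log n$; and
\item $\Pp(A\cap\ker X\ne\emptyset)\ge1-n^{-2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let
$A\subset\Sph^{p-1}$, $\alpha>0$, $\beta\in(0,1]$, and $R\ge1$, and suppose
\begin{equation}\label{eq:range}
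 \Pp\bigl(\alpha\le\abs{\ip Zu}\le R\alpha\bigr)\ge\beta
 \qquad\text{for all }u\in A.
\end{equation}
If $n\ge C\beta^{-1}\log^2(2/\beta)\,w_*(A)^2\LL(R)$, then
\[
 \Pp\Bigl(\inf_{u\in A}\norm{Xu}^2\ge\frac{\alpha^2\beta n}{64}\Bigr)
 \ge1-4e^{-\beta n/50}.
\]
\end{theorem}

Theorem~\ref{thm:main} matches this bound up to a factor $\log n$. Under
hypothesis \eqref{eq:range} alone, that factor can be removed.

\begin{theorem}[The iterated logarithm is attained]\label{thm:sharp}
There is an absolute constant $C$ with the following property. For all integers
$n\ge C$ and $\log n\le j\le\sqrt{n/\log n}$, there exist $p\le3n$, a finite
set $A\subset\Sph^{p-1}$, and a symmetric random vector $Z$ satisfying
\eqref{eq:range} with $\alpha=1$ and $\beta=1/2$, such that
\[
 w_*(A)^2\le Cj,\qquad \LL(R)\le Cn/j,
\]
and $A\cap\ker X\ne\emptyset$ for every realization of $X$.
\end{theorem}

\begin{corollary}[Small-ball conditions with and without normalization]
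\label{cor:main}
Fix $\beta\in(0,1)$.
\begin{enumerate}[(a)]
\item There are $c,C>0$ depending only on $\beta$ such that
$e^{cw^2}\le N_\beta(w)\le e^{Cw^2}$ for all $w\ge C$.
\item Suppose that $\Sigma=\E ZZ^\top$ is finite and invertible, and that for
some $\alpha>0$,
\[
 \Pp\bigl(\abs{\ip Zu}\ge\alpha\norm{\Sigma^{1/2}u}\bigr)\ge\beta
 \qquad\text{for all }u\in A.
\]
If $n\ge C(\alpha,\beta)\,w_*(A)^2$, then with probability at least
$1-4e^{-\beta n/100}$,
\[
 \norm{Xu}^2\ge\frac{\alpha^2\beta n}{128}\,u^\top\Sigma u
 \qquad\text{for all }u\in A.
\]
\end{enumerate}
\end{corollary}

Part (b) covers every isotropic small-ball design. It also covers every
nonsingular centered Gaussian design, with $\alpha=\beta=1/2$. For fixed
small-ball constants, all of these designs succeed with $O(\log n)$ rows on the
set of Theorem~\ref{thm:main} with $j=1$.

\section{Construction}\label{sec:construction}

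Fix $\beta,n,j$ as in Theorem~\ref{thm:main}, with $n$ large. Set
\[
 h=\Bigl\lceil\frac1{1-\beta}\Bigr\rceil,\quad m=\lceil3\log_2n\rceil,\quad
 d=2m,\quad L=\Bigl\lceil\frac{11n}d\Bigr\rceil,\quad p=dL,\quad M=hp.
\]
Then $11n\le p\le12n$, $L\le n$, and $j<p/2$. Choose a prime
$q\in[q_0,2q_0]$, where $q_0=\max\{p,\lceil2^{M/j}\rceil\}$, and define the
integers
\begin{equation}\label{eq:constants}
 K=pq,\qquad B=p^2,\qquad \Lambda=B^{3K^3},\qquad \Gamma=M^p,\qquad
 H=4p^3\Lambda\Gamma^{2p+2}.
\end{equation}

\paragraph{The rows.}
Divide the coordinates of $\R^p$ into $L$ \emph{blocks} of size $d$, and divide
$[M]$ into $L$ \emph{groups} of size $hd$. If $\nu$ is the $t$th index of group
$b$, let $z_\nu$ equal $(1,t,\dots,t^{d-1})$ on block $b$ and zero elsewhere.
Any $d$ of these vectors from one group are linearly independent. Put
\[
 \varphi_\nu=(1,\nu,\dots,\nu^{p-1}),\qquad r_\nu=Hz_\nu+\varphi_\nu,\qquad
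 \rho=(H+1)\Gamma.
\]
The $M\times p$ matrices with rows $z_\nu$, $\varphi_\nu$, and $r_\nu$ have
Frobenius norms at most $\Gamma$, $\Gamma$, and $\rho$, respectively. With
$\nu$ uniform on $[M]$ and an independent uniform sign, define
\begin{equation}\label{eq:Z}
 Z=\pm\sqrt p\,\rho^{p-1}r_\nu .
\end{equation}

\paragraph{The kernel bases.}
Call $I\subset[M]$ \emph{admissible} if it contains exactly $m$ indices from
each group. Write $I_b$ for its part in group $b$. The vectors supported on
block $b$ and orthogonal to $\{z_\nu:\nu\in I_b\}$ form a space of dimension
$m$. Fix an orthonormal basis of this space that depends only on $I_b$.
Listing these bases block by block gives orthonormal vectors
$e_{I,1},\dots,e_{I,p/2}$. The \emph{type} of $(I,i)$ is
\[
 \tau(I,i):=(i,I_{\lceil i/m\rceil}).
\]
It determines $e_{I,i}$. Let
\[
 E_I=\{v\in\R^p:\ip{r_\nu}v=0\text{ for all }\nu\in I\}.
\]
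By Lemma~\ref{lem:perturb} below, $E_I$ has a unique basis
$y_{I,1},\dots,y_{I,p/2}$ with
\begin{equation}\label{eq:dual}
 \ip{y_{I,i}}{e_{I,i'}}=\mathbf 1_{\{i=i'\}}.
\end{equation}

\paragraph{The restricted set.}
There are at most $2^M\le q^j$ admissible sets. Assign to them distinct
polynomials $f_I$ of degree less than $j$ over $\mathbb F_q$. Identifying
$\mathbb F_q$ with $\{0,\dots,q-1\}$, define the \emph{labels}
\[
 \ell(I,i)=iq+f_I(i)\in\{1,\dots,K-1\},\qquad i\in[p/2].
\]
Labels at different positions $i$ are different, and the labels at any $j$
positions determine $I$. Finally, put $\sigma(\ell)=\ell+2K\ell^2$ and
\begin{equation}\label{eq:A}
 \lambda_{I,i}=B^{\sigma(\ell(I,i))},\qquad
 x_I=\sum_{i=1}^{p/2}\lambda_{I,i}\,y_{I,i},\qquad
 A=\Bigl\{\frac{x_I}{\norm{x_I}}:I\text{ admissible}\Bigr\}.
\end{equation}

We have $1\le\lambda_{I,i}\le\Lambda$. We will use the following
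\emph{Sidon property}: for distinct $\ell,\ell'\in\{0,\dots,K-1\}$, the integer
$\sigma(\ell')-\sigma(\ell)$ determines both $\ell$ and $\ell'$. Indeed, its
residue modulo $2K$ determines $\ell'-\ell$. Its value then determines
$\ell'^2-\ell^2$, and hence $\ell'+\ell$.

\section{Proofs}\label{sec:proofs}

\subsection{Elementary width estimates}

For $x\ne0$, write $\widehat x=x/\norm x$ for its direction. For nonzero $x,v$,
the triangle inequality gives
\begin{equation}\label{eq:normalize}
 \norm{\widehat x-\widehat v}\le2\norm{x-v}/\norm v.
\end{equation}

\begin{lemma}[Sets near a few subspaces]\label{lem:subspaces}
If every point of $A'\subset\Sph^{p-1}$ is within distance $6/p$ of one of $N$
subspaces of dimension at most $s$, then
\[
 \E\sup_{u\in A'}\abs{\ip gu}\le\sqrt s+\sqrt{2\log N}+6/\sqrt p.
\]
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_N$ be the orthogonal projections onto the subspaces. The
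supremum is at most $\max_i\norm{P_ig}+6\norm g/p$. Each $\norm{P_ig}$ is a
$1$-Lipschitz function of $g$ with mean at most $\sqrt s$. Gaussian
concentration and the sub-Gaussian maximal inequality give the bound.
\end{proof}

\begin{lemma}[Affine width and dimension]\label{lem:dimension}
Let $s=\dim\spn A$. Then $c\log s\le w_*(A)^2\le s$ for an absolute $c>0$. If
$A$ is the spherical section of a convex cone, then $w_*(A)^2\ge s/(2\pi)$.
\end{lemma}

\begin{proof}
The upper bound follows by projecting $g$ onto $T\spn A$. For the lower bounds,
choose $T$ taking $s$ linearly independent points of $A$ to the first $s$
coordinate vectors. Then
$w_*(A)\ge\E\max_{i\le s}\abs{g_i}\ge\sqrt{c\log s}$. In the convex case, the
image of the cone contains an $s$-dimensional orthant. Hence
\[
 w_*(A)\ge\E\Bigl(\sum_{i\le s}(g_i)_+^2\Bigr)^{1/2}
 \ge\frac1{\sqrt s}\sum_{i\le s}\E(g_i)_+=\sqrt{\frac s{2\pi}}.\qedhere
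\]
\end{proof}

\subsection{The small-ball estimate and the failure event}

\begin{lemma}[Small ball on the whole space]\label{lem:smallball}
Any $p$ of the vectors $r_\nu$ are linearly independent. The vector
\eqref{eq:Z} satisfies part (i) of Theorem~\ref{thm:main} with
$R=\sqrt p\,\rho^p$.
\end{lemma}

\begin{proof}
Fix $p$ indices. The determinant of the rows $tz_\nu+\varphi_\nu$ is an integer
polynomial in $t$. Its constant term is a nonzero Vandermonde determinant of
absolute value at most $M^{p^2}<H$. An integer root must divide the constant
term, so the value at $t=H$ is a nonzero integer.

The matrix of the corresponding rows $r_\nu$ has norm at most $\rho$. Its least
singular value is therefore at least $\rho^{1-p}$. Thus, for every $v$, one of
these rows satisfies $\sqrt p\,\rho^{p-1}\abs{\ip{r_\nu}v}\ge\norm v$. Since
the $p$ indices were arbitrary, fewer than $p$ of the $M$ indices violate this
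inequality. This gives \eqref{eq:sb}, because $1-p/M=1-1/h\ge\beta$.

Clearly $\norm Z\le R$. By \eqref{eq:constants}, $\log R\le C_\beta K^6$. Hence
$\LL(R)\le C_\beta(\log p+M/j)\le C_\beta n/j$.
\end{proof}

\begin{lemma}[Annihilation]\label{lem:annihilation}
With probability at least $1-n^{-2}$, the kernel of $X$ meets $A$.
\end{lemma}

\begin{proof}
A given group receives at least $m$ of the $n$ sampled indices with probability
at most
\[
 \binom nmL^{-m}\le(2en/p)^m\le2^{-m}\le n^{-3}.
\]
There are at most $n$ groups. With probability at least $1-n^{-2}$, all sampled
indices therefore lie in some admissible set $I$. Then $Xx_I=0$, since
$x_I\in E_I$.
\end{proof}

\subsection{Comparing the kernel bases}

\begin{lemma}[Perturbing a kernel vector]\label{lem:perturb}
Let $U\subset[M]$ be nonempty and contain at most $d$ indices from each group.
Suppose $v^0\perp z_\nu$ for all $\nu\in U$. Then there is $v$ with
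$v\perp r_\nu$ for all $\nu\in U$ and
\[
 v-v^0\in\spn\{z_\nu:\nu\in U\},\qquad
 \norm{v-v^0}\le\frac{\norm{v^0}}{2p^3\Lambda}.
\]
In particular, the basis \eqref{eq:dual} exists and is unique.
\end{lemma}

\begin{proof}
Let $D$ and $\Phi$ have rows $z_\nu$ and $\varphi_\nu$, respectively, for
$\nu\in U$. The matrix $DD^\top$ is positive definite and integral, has order
at most $p$, and has norm at most $\Gamma^2$. Its least eigenvalue is thus at
least $\Gamma^{-2p}$. Consequently $G=HDD^\top+\Phi D^\top$ has least singular
value at least $H\Gamma^{-2p}-\Gamma^2\ge H\Gamma^{-2p}/2$. Put
\[
 v=v^0-D^\top G^{-1}\Phi v^0.
\]
Since $Dv^0=0$, we have $(HD+\Phi)v=0$. Also
$\norm{v-v^0}\le2\Gamma^{2p+2}\norm{v^0}/H$, which is the stated bound.

Taking $U=I$ and $v^0=e_{I,i}$ shows that the map
$v\mapsto(\ip v{e_{I,i}})_i$ from $E_I$ to $\R^{p/2}$ is onto.
Lemma~\ref{lem:smallball} gives $\dim E_I=p/2$, so this map is bijective.
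\end{proof}

Vectors $y_{I,i}$ of the same type are close in the Euclidean norm, but a
linear map can magnify their difference arbitrarily. The next lemma shows that
it can do so only by magnifying other basis vectors as well. For
$T\in GL_p(\R)$ and $S\subsetneq[p/2]$, put
\[
 \mu_S(I)=\max_{i\in[p/2]\setminus S}\norm{Ty_{I,i}}>0.
\]

\begin{lemma}[Comparison in all coordinates]\label{lem:compare}
Suppose $\tau(I,i)=\tau(I',i)$ for all $i\in S$. If $\abs{c_i}\le\Lambda$ for
all $i\in S$, then
\[
 \Bigl\lVert\sum_{i\in S}c_iTy_{I,i}-\sum_{i\in S}c_iTy_{I',i}\Bigr\rVert
 \le\frac{\mu_S(I)+\mu_S(I')}{2p^2}.
\]
\end{lemma}

\begin{proof}
The set $U=I\cup I'$ has at most $d$ indices in each group. For $i\in S$, the
vector $e_{I,i}=e_{I',i}$ is supported on a block $b$ with $I_b=I'_b$. It is
therefore orthogonal to $z_\nu$ for every $\nu\in U$. Apply
Lemma~\ref{lem:perturb} to $v^0=\sum_{i\in S}c_ie_{I,i}$, which has norm at
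most $\sqrt p\,\Lambda$. We obtain $v\in E_I\cap E_{I'}$.

For $i\in S$ we have $\ip v{e_{I,i}}=c_i$, because $v-v^0$ lies in the span of
the $z_\nu$ with $\nu\in U$. For $i\notin S$ we have
$\ip v{e_{I,i}}=\ip{v-v^0}{e_{I,i}}=:\delta_i$. Expanding $v$ in the basis
\eqref{eq:dual} gives
\[
 v=\sum_{i\in S}c_iy_{I,i}+\sum_{i\notin S}\delta_iy_{I,i},\qquad
 \sum_{i\notin S}\abs{\delta_i}\le\sqrt p\,\norm{v-v^0}\le\frac1{2p^2}.
\]
Hence $\norm{Tv-\sum_{i\in S}c_iTy_{I,i}}\le\mu_S(I)/(2p^2)$. The same vector
$v$ satisfies the corresponding inequality for $I'$. Add the two inequalities.
\end{proof}

\subsection{The affine width of the counterexample}

Let $Q$ be one more than the number of types. Then
$Q\le1+p2^{hd}\le n^{C_\beta}$.

\begin{lemma}[Every linear image has few clusters]\label{lem:clusters}
For every $T\in GL_p(\R)$, there are at most $(2Q^2)^j$ unit vectors such that
each $\widehat{Tx_I}$ is within distance $6/p$ of one of them.
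\end{lemma}

\begin{proof}
Fix $T$. A \emph{cell of depth $s$} is a nonempty family $\mathcal K$ of
admissible sets, together with a set $S\subset[p/2]$ of size $s$, such that
$\tau(I,i)$ and $\ell(I,i)$ are constant over $I\in\mathcal K$ for each
$i\in S$. Let $N_s$ be the least integer such that, for every cell of depth
$s$, some $N_s$ unit vectors approximate all $\widehat{Tx_I}$,
$I\in\mathcal K$, within $6/p$. Since $j$ labels determine $I$, we have
$N_j=1$. All admissible sets together form a cell of depth zero. It therefore
suffices to prove
\begin{equation}\label{eq:recursion}
 N_s\le Q+Q^2N_{s+1},\qquad0\le s<j.
\end{equation}

Fix a cell $(\mathcal K,S)$ of depth $s<j$. Merge the positions in $S$ into a
new position $0$ by setting
\[
 y_{I,0}=\sum_{i\in S}\lambda_{I,i}y_{I,i},\qquad \tau(I,0)=0,\qquad
 \ell(I,0)=0,\qquad \lambda_{I,0}=B^{\sigma(0)}=1.
\]
With $J=\{0\}\cup([p/2]\setminus S)$, we have
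$x_I=\sum_{i\in J}\lambda_{I,i}y_{I,i}$.

Consider a type $\tau$ that occurs in $\mathcal K$ at a position $i\in J$.
Among the members of $\mathcal K$ having this type, choose $I_\tau$ to minimize
$\mu_S$. Put $t_\tau=Ty_{I_\tau,i}$. There are at most $Q$ such vectors, and
they depend only on $T$ and the cell.

Now let $I\in\mathcal K$, and write $v_i=\lambda_{I,i}t_{\tau(I,i)}$. Then
\begin{equation}\label{eq:surrogate}
 \norm{\lambda_{I,i}Ty_{I,i}-v_i}\le\mu_S(I)/p^2,\qquad i\in J.
\end{equation}
For $i=0$, this follows from Lemma~\ref{lem:compare} applied to $I$ and $I_0$
with the set $S$ and their common coefficients on $S$. For $i\ne0$, apply that
lemma to $I$ and $I_{\tau(I,i)}$ with the set $S\cup\{i\}$, coefficient
$\lambda_{I,i}$ at $i$, and zero coefficients on $S$; note that
$\mu_{S\cup\{i\}}\le\mu_S$. In both cases we use the minimality of $I_\tau$.

Choose $i\in J$ maximizing $\norm{v_i}$. Apply \eqref{eq:surrogate} at a
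position attaining $\mu_S(I)$. As all coefficients are at least one, this gives
$0<\mu_S(I)\le2\norm{v_i}$. There are two cases.

\emph{Case 1: $\norm{v_{i'}}\le\norm{v_i}/B$ for all $i'\in J\setminus\{i\}$.}
Since $\abs J\le p$ and $B=p^2$,
\[
 \norm{Tx_I-v_i}\le\norm{v_i}/p+\mu_S(I)/p\le3\norm{v_i}/p.
\]
By \eqref{eq:normalize}, $\widehat{Tx_I}$ is within $6/p$ of the direction of
$t_{\tau(I,i)}$. At most $Q$ directions arise in this way.

\emph{Case 2: some $i'\in J\setminus\{i\}$ has $\norm{v_{i'}}>\norm{v_i}/B$.}
Write $\tau=\tau(I,i)$ and $\tau'=\tau(I,i')$. Then
\[
 B^{-1}<B^{\sigma(\ell(I,i'))-\sigma(\ell(I,i))}\,
 \frac{\norm{t_{\tau'}}}{\norm{t_\tau}}\le1.
\]
Thus $(\tau,\tau')$ determines the integer in the exponent. The two labels are
distinct, so the Sidon property shows that $(\tau,\tau')$ determines both. At
least one of $i,i'$ is nonzero. Adjoining that position to $S$ makes the sets
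$I$ with a given pair $(\tau,\tau')$ into a cell of depth $s+1$. There are at
most $Q^2$ pairs, which proves \eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (iii) are Lemmas~\ref{lem:smallball} and~\ref{lem:annihilation}.
Lemmas~\ref{lem:subspaces} and~\ref{lem:clusters} give
\[
 w_*(A)\le1+\sqrt{2j\log(2Q^2)}+6/\sqrt p\le C_\beta\sqrt{j\log n},
\]
which is part (ii).
\end{proof}

\subsection{The upper bound}

The notation of Section~\ref{sec:construction} is no longer in force. Let
$\mathcal F\subset\{0,\dots,k,*\}^N$. A \emph{box} on $S\subset[N]$ is a
product $\prod_{i\in S}P_i$ of two-element subsets of $\{0,\dots,k\}$. It is
\emph{shattered} if each of its elements is the restriction to $S$ of a word
in $\mathcal F$. Let $s(\mathcal F)$ count the shattered boxes, including the
box on $S=\emptyset$ when $\mathcal F$ is nonempty. A \emph{completion} of a
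word replaces each $*$ by a letter in $\{0,\dots,k\}$.

The following is a weighted form of the halving argument of \cite{AHHM}, with
boxes counted as in \cite{HL}.

\begin{lemma}[Few completions]\label{lem:completion}
For every $r\ge0$, some set of at most $s(\mathcal F)^{1+r}(1+2^{-r})^N$ words
contains a completion of each word of $\mathcal F$.
\end{lemma}

\begin{proof}
The claim is trivial if $N=0$ or $\mathcal F=\emptyset$. We use induction on
$N$. Let $\mathcal F_\theta$ consist of the words with first letter $\theta$,
with that letter deleted. Put $s=s(\mathcal F)$ and
$s_\theta=s(\mathcal F_\theta)$.

Suppose a box is shattered by exactly $t\ge1$ of
$\mathcal F_0,\dots,\mathcal F_k$. Then $\mathcal F$ shatters this box and
$\binom t2$ extensions of it to the first coordinate. Since
$1+\binom t2\ge t$, we get $\sum_{\theta=0}^ks_\theta\le s$.

Choose $\theta_0\in\{0,\dots,k\}$ maximizing $s_\theta$. Every other letter
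$\theta\in\{0,\dots,k\}$ has $s_\theta\le s/2$, so the sum of
$s_\theta^{1+r}$ over those letters is at most $2^{-r}s^{1+r}$. Replace an
initial $*$ by $\theta_0$, and note that
$s(\mathcal F_{\theta_0}\cup\mathcal F_*)\le s$. Applying the induction
hypothesis to this union and to the remaining classes proves the claim.
\end{proof}

Fix a parity $\pi\in\{0,1\}$. For $z\in\R^p$ and $u\in A$, define
\[
 f_u(z)=\begin{cases}
 0&\text{if }\abs{\ip zu}\le1/2,\\
 \theta&\text{if }2^{\theta-1}\le\abs{\ip zu}<2^\theta
   \text{ with }\theta\in[k],\ \theta\equiv\pi\pmod2,\\
 *&\text{otherwise.}
 \end{cases}
\]

\begin{lemma}[A shattered box forces a wide image]\label{lem:box}
Let $z_1,\dots,z_N\in\R^p$. If the words $(f_u(z_i))_{i\le N}$, $u\in A$,
shatter a box on $S$, then $\abs S\le101\,w_*(A)^2$.
\end{lemma}

\begin{proof}
Let $t=\abs S\ge1$, and let $A'\subset A$ contain one witness for each element
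of the box. Let $\theta_i$ be the larger letter of $P_i$, and define
$Du=(2^{1-\theta_i}\ip{z_i}u)_{i\in S}$. For $u\in A'$, the number
$\abs{(Du)_i}$ lies in $[1,2)$ if $f_u(z_i)=\theta_i$. Otherwise it is at most
$1/2$, by the parity restriction. In particular, $\norm{Du}\le2\sqrt t$.

Use $T=(D^\top D+\delta I_p)^{1/2}$ in \eqref{eq:affine} and let
$\delta\downarrow0$. For a standard Gaussian vector $\gamma\in\R^S$, this gives
\[
 \E\max_{u\in A'}\ip\gamma{Du}\le2\sqrt t\,w_*(A).
\]
Taking coordinatewise absolute values does not increase distances. By the
Sudakov--Fernique inequality \cite[Chapter~7]{Ver}, it does not increase the
expected Gaussian maximum. Choose the witness that has the larger letter
exactly where $\gamma_i>0$. We obtain
\[
 \E\max_{u\in A'}\ip\gamma{Du}
 \ge\E\max_{u\in A'}\sum_{i\in S}\gamma_i\abs{(Du)_i}
 \ge\sum_{i\in S}\E\bigl[(\gamma_i)_+-\tfrac12(\gamma_i)_-\bigr]
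 \ge0.1994\,t,
\]
since $\E(\gamma_i)_+=\E(\gamma_i)_->0.3989$. Hence
$t\le(2/0.1994)^2w_*(A)^2\le101\,w_*(A)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $\alpha=1$. By continuity, we may replace $A$ by a countable
dense subset. Take $k=1+\lfloor\log_2R\rfloor$. By \eqref{eq:range}, each
$u\in A$ satisfies $\Pp(f_u(Z)\in[k])\ge\beta/2$ for at least one parity. Fix a
parity, and let $A_\pi$ be the set of directions with this property. Let
$\mathcal B$ be the event that some $u\in A_\pi$ satisfies
\begin{equation}\label{eq:first}
 \#\{i\le n:f_u(Z_i)\ne0\}\le\beta n/16,
\end{equation}
where $*$ counts as nonzero. Outside $\mathcal B$, every $u\in A_\pi$ has
$\norm{Xu}^2\ge\beta n/64$. It suffices to prove
$\Pp(\mathcal B)\le2e^{-\beta n/50}$.

Draw a second independent sample $Z'_1,\dots,Z'_n$. For fixed $u\in A_\pi$,
Chernoff's bound shows that
\begin{equation}\label{eq:second}
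 \#\{i\le n:f_u(Z'_i)\in[k]\}\ge\beta n/4
\end{equation}
with probability at least $1-e^{-\beta n/16}\ge1/2$. Hence
$\Pp(\mathcal B)\le2\Pp(\mathcal B')$, where $\mathcal B'$ is the event that
some $u\in A_\pi$ satisfies both \eqref{eq:first} and \eqref{eq:second}.

Swapping each pair $(Z_i,Z'_i)$ independently with probability $1/2$ preserves
the joint law. Condition on the $2n$ points before swapping, and let
$\mathcal F$ be the family of words that $A_\pi$ induces on them. Put
$d=\lceil101\,w_*(A)^2\rceil$, which is at most $n$. By Lemma~\ref{lem:box},
\[
 s(\mathcal F)\le\sum_{i\le d}\binom{2n}ik^{2i}\le(2enk^2/d)^d.
\]
Set $r=\log_2(200/\beta)$ and $a=100(1+r)/\beta$. For a large enough absolute
constant $C$, the hypothesis on $n$ gives $n/d\ge2a\log(4eak^2)$. Using
$\log x\le x/(2a)+\log(2a)$ at $x=n/d$, we deduce
$a\log(2enk^2/d)\le n/d$. Thus $s(\mathcal F)^{1+r}\le e^{\beta n/100}$. Also
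$(1+2^{-r})^{2n}\le e^{\beta n/100}$. Lemma~\ref{lem:completion} provides at
most $e^{\beta n/50}$ completions, chosen independently of the swaps.

If $\mathcal B'$ occurs after swapping, one of these completions has at most
$\beta n/16$ nonzero letters in the first sample and at least $\beta n/4$ in
the second. Its total number $t$ of nonzero letters is then at least
$\beta n/4$, and the second count exceeds the first by at least $3t/5$. For a
fixed completion, this difference is a sum of at most $t$ independent signs.
Hoeffding's inequality bounds the probability by
$e^{-9t/50}\le e^{-\beta n/25}$. A union bound gives
$\Pp(\mathcal B')\le e^{-\beta n/50}$.
\end{proof}

\subsection{A second construction attaining the upper bound}

Lemma~\ref{lem:clusters} pays a factor $Q^2$ at each of $j$ steps. We now
arrange that the first label leaves only $2^{O(j)}$ relevant possibilities.

Fix $n,j$ as in Theorem~\ref{thm:sharp}, with $n$ large. Set
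$\kappa=\lceil2n/j\rceil$, $p=j\kappa$, and $B=p^2$. Then $2n\le p\le3n$ and
$j\log p=O(\kappa)$. Divide $[p]$ into $j$ blocks of size $\kappa$. A
\emph{piece} is a nonempty subset $\omega$ of one block, whose index we denote
by $b(\omega)$. Let $\Omega$ be the set of pieces, and fix a bijection
$\iota:\Omega\to[\abs\Omega]$. With $e_1,\dots,e_p$ the standard basis, define
\[
 v_\omega=\sum_{i\in\omega}B^{i\,\iota(\omega)}e_i,\qquad
 q=\max\{p^{10},\lceil\abs\Omega^{1/j}\rceil\},\qquad
 \mathcal L=\Omega\times[q]^j.
\]
Since $\abs\Omega\le j2^\kappa$, we have $\abs{\mathcal L}=e^{O(\kappa)}$.

The pieces of a set $F\subset[p]$ are its nonempty intersections with the
blocks. Given $\psi:\Omega\times\Omega\to[q]$, assign to each piece $\omega$ of
$F$ the \emph{label} $\ell(F,\omega)=(\omega,\eta)\in\mathcal L$, where
$\eta_{b(\omega')}=\psi(\omega,\omega')$ for every piece $\omega'$ of $F$, and
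the other entries of $\eta$ equal $1$. The \emph{trace} of $F$ on a list
$\mathcal S\subset\mathcal L$ is the set of its pieces whose labels lie in
$\mathcal S$.

\begin{lemma}[Short lists have few traces]\label{lem:traces}
There is a choice of $\psi$ such that the sets $F\subset[p]$ have at most
$1+p^52^{6j}$ distinct traces on each list of size at most $p^5$.
\end{lemma}

\begin{proof}
For $V\subset\Omega$, put
\[
 V(\omega,\eta)=\{\omega'\in V:\psi(\omega,\omega')=\eta_{b(\omega')}\}.
\]
Call $\omega\in V$ \emph{light in $V$} if $\abs{V(\omega,\eta)}<6j$ for all
$\eta\in[q]^j$. Choose the values of $\psi$ independently and uniformly. If
$\abs V=s\le p^5\le\sqrt q$, a given $\omega\in V$ fails to be light with
probability at most $q^j(s/q)^{6j}\le q^{-2j}$. These events are independent
for different $\omega$. There are at most $q^{js}$ sets $V$ of size $s$, and
$\sum_{s\ge1}q^{js}q^{-2js}<1$. We may thus fix $\psi$ so that every nonempty
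$V$ of size at most $p^5$ has a light element.

Given a list, let $V$ be the set of pieces appearing in its labels. Order them
as $\omega_1,\omega_2,\dots$ so that $\omega_i$ is light in
$V_i=\{\omega_i,\omega_{i+1},\dots\}$. Suppose the trace of $F$ is nonempty,
with earliest member $\omega_i$ and $\ell(F,\omega_i)=(\omega_i,\eta)$. Then
the trace is a subset of $V_i(\omega_i,\eta)$. There are at most $p^5$ choices
for this label and at most $2^{6j}$ choices for the subset.
\end{proof}

Fix this $\psi$. Put
\[
 t=p^4,\qquad W=\abs{\mathcal L}\bigl(\abs{\mathcal L}+(2t+1)^j\bigr),\qquad
 k=6W=e^{O(\kappa)}.
\]
Given $\xi:\mathcal L\to[k]$, define $x_\ell=B^{\xi(\ell)}v_\omega$ for
$\ell=(\omega,\eta)$. Two vectors $x,x'$ are \emph{tied under $T$} if
$B^{-1}\norm{Tx'}<\norm{Tx}<B\norm{Tx'}$. A list $\mathcal S$ is
\emph{closed for $T$} if no $x_\ell$ with $\ell\notin\mathcal S$ is tied to
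\begin{enumerate}[(1)]
\item a vector $x_{\ell'}$ with $\ell'\ne\ell$, or
\item a sum of at most $j$ vectors $x_{\ell'}$ with distinct labels
$\ell'\in\mathcal S$.
\end{enumerate}

\begin{lemma}[Short closed lists]\label{lem:closed}
There is a choice of $\xi$ such that every $T\in GL_p(\R)$ has a closed list of
size at most $p^5$.
\end{lemma}

\begin{proof}
Choose the values of $\xi$ independently and uniformly, and first fix $T$.
Start with the empty list. While the list is not closed, record a violation and
add its label $\ell$. For a violation of kind (1), add $\ell'$ as well. If
there is no closed list of size at most $2t\le p^5$, this process lasts at
least $t$ steps.

Each of the first $t$ steps has at most $W$ possible records. Fix a possible
sequence of $t$ records. At each step, $\ell$ appears neither in an earlier
record nor in the vector to which $x_\ell$ is tied. Conditional on all other
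values of $\xi$, at most two values of $\xi(\ell)$ produce that tie. All $t$
ties therefore hold with probability at most $(2/k)^t$. The failure probability
for this $T$ is at most $(2W/k)^t=3^{-t}$.

Whatever $\xi$ is, every vector involved is a sum of at most $j$ vectors
$B^av_\omega$ with $a\in[k]$. There are at most
$(k\abs\Omega+1)^j=e^{O(p)}$ such sums. Ties between them are determined by the
signs of $\norm{Tx}^2-B^2\norm{Tx'}^2$, which are linear functions of
$T^\top T$. Now $N$ linear functions on $\R^D$ have at most $(2N+1)^D$ sign
vectors, by induction on $N$ and $D$. It thus suffices to consider $e^{O(p^3)}$
maps $T$, chosen independently of $\xi$. Since $e^{O(p^3)}3^{-p^4}<1$ for large
$p$, the required $\xi$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\xi$ as in Lemma~\ref{lem:closed}, and put
\[
 x_F=\sum_{\omega\text{ a piece of }F}x_{\ell(F,\omega)},\qquad
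 A=\{\widehat{x_F}:\abs F\ge p/2\},\qquad R=\sqrt p\,B^{k+p\abs\Omega}.
\]
Then $\LL(R)=O(\kappa)=O(n/j)$. The vector $\widehat{x_F}$ has support $F$, and
its nonzero coordinates lie in $[1/R,1]$. Let $Z=\pm Re_J$, with $J$ uniform on
$[p]$ and an independent uniform sign. Then \eqref{eq:range} holds with
$\alpha=1$ and $\beta=1/2$. For every sample, the set $F$ of unsampled
coordinates has size at least $p/2$, and $Xx_F=0$.

It remains to bound the width. Fix $T\in GL_p(\R)$. We first consider a single
piece. If one term of $Tv_\omega=\sum_{i\in\omega}B^{i\iota(\omega)}Te_i$ has
norm at least $B$ times that of every other term, then $\widehat{Tv_\omega}$ is
within $2/p$ of some $\widehat{Te_i}$. Otherwise there are $i\ne i'$ with
\[
 B^{-1}<B^{(i'-i)\iota(\omega)}\norm{Te_{i'}}/\norm{Te_i}\le1,
\]
and the pair $(i,i')$ determines $\omega$. Hence all the directions
$\widehat{Tv_\omega}$ lie within $2/p$ of a set of $p+p(p-1)=p^2$ unit vectors.

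Take a closed list $\mathcal S$ for $T$ of size at most $p^5$. In the sum
defining $x_F$, merge all terms whose labels lie in $\mathcal S$. At most $j$
terms remain, and no two are tied. After applying $T$, the largest thus has
norm at least $B$ times that of each other term. By \eqref{eq:normalize}, its
direction is within $2/p$ of $\widehat{Tx_F}$. This largest term is either a
positive multiple of one $Tv_\omega$ or an element of
\[
 \spn\{Tv_\omega:\omega\text{ in the trace of }F\text{ on }\mathcal S\}.
\]
By Lemma~\ref{lem:traces}, every $\widehat{Tx_F}$ is therefore within $4/p$ of
one of $p^2+1+p^52^{6j}$ subspaces of dimension at most $j$.
Lemma~\ref{lem:subspaces} gives $w_*(A)^2=O(j+\log p)=O(j)$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the lower bound in (a), use Theorem~\ref{thm:main} with $j=1$ and
$n=\lfloor\exp(w^2/C(\beta))\rfloor$.

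For the upper bound we use the VC argument of \cite{KM}. If $w_*(A)\le w$,
Lemma~\ref{lem:dimension} gives $s=\dim\spn A\le e^{Cw^2}$. The sets
$\{z:\abs{\ip zu}\ge1\}$, $u\in A$, are unions of two halfspaces and depend only
on the projection of $z$ onto $\spn A$. Their VC dimension is therefore $O(s)$.
For a class of VC dimension $v$, the expected uniform deviation of empirical
frequencies from probabilities is $O(\sqrt{v/n})$ \cite[Chapter~8]{Ver}. If
$n\ge Cs/\beta^2$, then with probability at least $1/2$ each of these sets
contains at least $\beta n/2$ rows. This proves (a).

For (b), replace $Z$ by $\Sigma^{-1/2}Z$ and each $u\in A$ by the direction of
$\Sigma^{1/2}u$. The affine width is unchanged. By Markov's inequality, a
unit-direction marginal of the new row exceeds $\sqrt{2/\beta}$ in absolute
value with probability at most $\beta/2$. Hence \eqref{eq:range} holds with
$R=\sqrt{2/\beta}/\alpha$ and with $\beta/2$ in place of $\beta$. Apply
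Theorem~\ref{thm:upper}.
\end{proof}

\section{Interpretation and limits}\label{sec:discussion}

\subsection{Relation to the earlier counterexamples}

The restricted sets in \cite{Zhao,FXZT} are sections of convex cones or finite
linearly independent sets. For a cone section, Lemma~\ref{lem:dimension} shows
that $w_*(A)^2$ is of the order of the dimension, and that many rows suffice by
the VC argument above. For $N\ge2$ linearly independent points, $w_*(A)^2$ is
of order $\log N$, and that many rows suffice by Chernoff's bound and a union
bound. Sets of either kind therefore satisfy the repaired conjecture.

\subsection{Why the rows must be so large}

Suppose \eqref{eq:sb} holds and $\E\ip Zu^2\le\kappa\alpha^2$ for all $u\in A$,
where $\kappa\ge1$. Markov's inequality and Theorem~\ref{thm:upper} show that
$O_\beta(w_*(A)^2\LL(\kappa))$ rows suffice. Thus a design that needs
$t\,w_*(A)^2$ rows, with $t$ large, has $\sup_{u\in A}\E\ip Zu^2/\alpha^2$ at
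least doubly exponential in $t$. Constants of the kind appearing in
\eqref{eq:constants} cannot be avoided.

\subsection{What the theorems do and do not settle}

\begin{enumerate}[(a)]
\item \emph{Convexity.} On convex cones, Theorem~\ref{thm:upper} does not
improve the dimension bound. It is useful for nonconvex models. For example,
Lemma~\ref{lem:subspaces} gives $w_*(A)^2=O(s\log(ep/s))$ for the $s$-sparse
unit vectors.
\item \emph{The domain of the small-ball condition.} Theorem~\ref{thm:main}
has the small-ball condition on all of $\R^p$. Theorem~\ref{thm:sharp} has it
only on $A$, which is what Theorem~\ref{thm:upper} assumes. Under the global
condition, a factor $\log n$ remains between our bounds on the necessary value
of $\LL(R)$. This gap does not affect Corollary~\ref{cor:main}.
\item \emph{The parameter range.} Theorem~\ref{thm:sharp} shows that $\LL(R)$
cannot be replaced in Theorem~\ref{thm:upper} by a function that is
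$o(\LL(R))$. We do not claim a matching example for every pair of width and
range, or an optimal dependence on $\beta$.
\item \emph{Tails.} Our row laws have finite support. Multiplying $Z$ in
Theorem~\ref{thm:main} by an independent Pareto variable that is at least one,
as in \cite{Zhao}, gives polynomial tails. It preserves \eqref{eq:sb} and the
kernel of $X$.
\end{enumerate}

\section{Conclusion}

Maximizing the Gaussian width over all linear coordinates gives a valid
sample-size bound for isotropic small-ball designs. Under the small-ball
condition alone it does not: the worst-case sample size is exponential in the
squared affine width. Between these two cases, marginals that lie in a range of
ratio $R$ with fixed probability cost at most a factor of order $\log\log R$,
and some designs incur that cost.

\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not
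been independently refereed.

\end{document}
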